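# Gamma limits and localization thresholds for Gibbs posteriors with several analytic losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gibbs posteriors built from several analytic losses with a common zero, under a tail condition and a small-noise condition. Let $A$ be the weight of the first loss. We extend Dury's Gamma limit for that loss to auxiliary weights between a model-dependent multiple of $\log A$ and a model-dependent power of $A$, and give a rate for the mean. When all weights are positive powers of $A$, with exponents outside finitely many hyperplanes, the scaled losses become independent Gamma variables. For realizable models, we prove consistency of the local learning coefficient estimator whenever $\beta_n\to0$ and $n\beta_n\to\infty$, including $\beta_n=1/\log n$. This holds on an interval of localization strengths, apart from finitely many exponents, and we identify both ends of the interval.

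## 1 Setup and main theorem

### 1.1 Framework

We use the setting of Dury [1]. The parameter set $W=\overline{W^\circ}\subseteq\mathbb R^d$ is nonempty and semianalytic, and lies in a connected open set $\Omega$. The prior is $\mathrm d\mu=\varphi_{\rm an}\varphi_{\rm sm}\,\mathrm dw$ with $\mu(W)=1$. Here $\varphi_{\rm an}\ge0$ is analytic on $\Omega$ and $\varphi_{\rm sm}>0$ is smooth. Observations have law $\nu$. The losses $f_1,\dots,f_\ell$ are jointly measurable, and each map $\Phi_j:w\mapsto f_j(\cdot,w)$ is real analytic from $\Omega$ to $L^2(\nu)$. Write

$$K_j(w)=\mathbb E_\nu f_j(X,w),\qquad \sigma_j^2(w)=\operatorname{Var}_\nu f_j(X,w).\tag{1}$$

Throughout, $K_j\ge0$ on $W$, $K_1\not\equiv0$, and $Z=\{w\in W:K_1(w)=\dots=K_\ell(w)=0\}$ is nonempty.

At stage $t$, let $K_{j,t}$ be the average of $f_j$ over $n_{j,t}\to\infty$ independent observations. The samples used for different losses may be arbitrarily dependent. Given inverse temperatures $\beta_{j,t}>0$, put

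$$\tau_{j,t}=n_{j,t}\beta_{j,t},\qquad A_t=\tau_{1,t},\qquad L_t=\log A_t,\qquad Y_{j,t}=\tau_{j,t}K_j,\qquad \widehat Y_{j,t}=\tau_{j,t}K_{j,t}.\tag{2}$$

With $Q_t=\sum_jY_{j,t}$ and $\widehat Q_t=\sum_j\widehat Y_{j,t}$, the Gibbs posterior is

$$\mathrm d\widehat\Pi_t=\frac{e^{-\widehat Q_t}\,\mathrm d\mu}{\int_We^{-\widehat Q_t}\,\mathrm d\mu},\qquad \langle g\rangle_t=\int_Wg\,\mathrm d\widehat\Pi_t.\tag{3}$$

For $z\in W$ and $\omega\in[0,\infty)^\ell$, define the local exponent

$$\Lambda_z(\omega)=\lim_{L\to\infty}-\frac1L\log\int_{W\cap B_r(z)}\exp\Big(-\sum_je^{\omega_jL}K_j\Big)\mathrm d\mu,\qquad \Lambda_Z(\omega)=\inf_{z\in Z}\Lambda_z(\omega).\tag{4}$$

By Proposition 3.3, the limit exists in $[0,\infty]$ and has the same value for all small $r$. The number $\lambda_z=\Lambda_z(e_1)$ is the local real log canonical threshold (RLCT) of $K_1$, and we set $\lambda_Z=\Lambda_Z(e_1)$.

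We use three hypotheses.

**(A1) Weights.** $A_t\to\infty$, and the following limits exist:

$$\frac{\log\tau_{j,t}}{L_t}\to\omega_j\in[0,\infty),\qquad \frac{\tau_{j,t}}{L_t}\to\kappa_j\in[0,\infty].\tag{5}$$

Put $P=\{j:\omega_j>0\}$. Thus $1\in P$, and $\kappa_j=\infty$ for $j\in P$. Any weights between $1$ and a fixed power of $A_t\to\infty$ satisfy (5) along a subsequence.

**(A2) Tails.** If $W$ is compact, put $V=W$ and assume nothing. Otherwise, assume that for some $s_0>0$, $\theta_j\in[0,1]$ and $C_j\ge0$,

$$\log\mathbb E_\nu e^{-sf_j(X,w)}\le-s\theta_jK_j(w)+C_js^2\qquad(0\le s\le s_0,\ w\in W).\tag{6}$$

Assume also that $V=\{w\in W:\sum_j\theta_jK_j(w)\le a_0\}$ is compact for some $a_0>0$, and that

$$\beta_{j,t}\to0,\qquad \sum_jC_jn_{j,t}\beta_{j,t}^2=o\Big(\min_{\theta_j>0}\tau_{j,t}\Big),\qquad a_0\min_{\theta_j>0}\kappa_j>\Lambda_Z(\omega).\tag{7}$$

**(A3) Noise.** With $U_t=1+\sum_{j\in P}Y_{j,t}$,

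$$\rho_t:=\sup_{w\in V}\frac{\sum_jn_{j,t}\beta_{j,t}^2\,\sigma_j^2(w)}{U_t(w)^2}\longrightarrow0.\tag{8}$$

Let $\Gamma_\lambda$ be the Gamma law with shape $\lambda$ and rate $1$, with $\Gamma_0=\delta_0$. For $I\subseteq P$, we say that $(\widehat Y_{j,t})_{j\in I}$ *has Gamma limit* $(s_j)_{j\in I}$ if

$$\big\langle h\big((\widehat Y_{j,t})_{j\in I}\big)\big\rangle_t=\int h\,\mathrm d\bigotimes_{j\in I}\Gamma_{s_j}+o_{\mathbb P}(1)$$

for every continuous $h$ with $|h(y)|\le Ce^{\eta\|y\|_1}$ for some $\eta<1$. This includes the assertion that the left side is almost surely finite for large $t$.

### 1.2 Localization thresholds and the main theorem

Dury [1, Theorem 1.4] proves that $\widehat Y_{1,t}$ has Gamma limit $\lambda_Z$. The hypotheses there are (6), compactness of $V$, $A_t\to\infty$, and

$$\omega=e_1,\qquad\kappa_1=\dots=\kappa_\ell=\infty,\qquad \sum_jn_{j,t}\beta_{j,t}^2\to0.\tag{9}$$

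These imply (A1)–(A3). We relax all three conditions in (9). The location of the posterior is then governed by

$$\mathcal J(z)=\Lambda_z(\omega)+\sum_j\kappa_jK_j(z),\qquad z\in W,\tag{10}$$

where $\infty\cdot0=0$.

**Theorem 1.1.** *There is a finite set $\Sigma\subset\mathbb Q_{\ge0}^\ell$, depending only on $K_1,\dots,K_\ell,W,\mu,V$, such that the following holds under* (A1)–(A3). *The function $\mathcal J$ has a finite minimum $\mathcal J_*$, its set $\mathcal M$ of minimizers is compact, and*

$$\Sigma_*=\{s\in\Sigma: s\cdot\omega=\Lambda_z(\omega)\text{ for some }z\in\mathcal M\}$$

*is nonempty. For large $t$ the posterior is almost surely well defined. Moreover:*

1. *$-L_t^{-1}\log\int_We^{-\widehat Q_t}\mathrm d\mu\to\mathcal J_*$, and $\widehat\Pi_t(O)\to1$ for every open $O\supseteq\mathcal M$, both in probability.*
2. *The posterior means satisfy*
$$\operatorname{dist}\Big((\langle\widehat Y_{j,t}\rangle_t)_{j\in P},\ \operatorname{conv}\{(s_j)_{j\in P}:s\in\Sigma_*\}\Big)=O_{\mathbb P}\Big(\frac1{\log A_t}+\sqrt{\rho_t}\Big).\tag{11}$$
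3. *If $I\subseteq P$ and $(s_j)_{j\in I}$ is the same for all $s\in\Sigma_*$, then $(\widehat Y_{j,t})_{j\in I}$ has Gamma limit $(s_j)_{j\in I}$.*

The first corollary contains [1, Theorem 1.4]. The second gives the joint law for polynomial weights.

**Corollary 1.2.** *There are $\epsilon_0>0$ and $\kappa_0<\infty$, depending only on the same data as $\Sigma$, with the following property. If* (A1)–(A3) *hold with $\omega_j\le\epsilon_0$ and $\kappa_j\ge\kappa_0$ for all $j\ge2$, then $\widehat Y_{1,t}$ has Gamma limit $\lambda_Z>0$, and*

$$\langle A_tK_{1,t}\rangle_t=\lambda_Z+O_{\mathbb P}\big(1/\log A_t+\sqrt{\rho_t}\big).$$

**Corollary 1.3.** *Assume* (A1)–(A3) *with every $\omega_j>0$. Then $\sum_j\omega_j\langle\widehat Y_{j,t}\rangle_t\to\Lambda_Z(\omega)$ in probability. If $\omega$ avoids the finitely many hyperplanes $(s-s')^\perp$ with $s\ne s'$ in $\Sigma$, then $(\widehat Y_{1,t},\dots,\widehat Y_{\ell,t})$ has Gamma limit $\nabla\Lambda_Z(\omega)$.*

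We next consider the local learning coefficient estimator of Lau, Furman, Wang, Murfet and Wei [2]. Take a loss $f$ as in Section 1.1, with mean $K\not\equiv0$, and a point $w_*\in W$ with $K(w_*)=0$. Assume

$$\mathbb E_\nu e^{-f(X,w)}\le1\qquad(w\in W).\tag{12}$$

This holds for the log-likelihood ratio $f=\log(\mathrm d\nu/\mathrm dP_w)$ of a model with $P_{w_*}=\nu$. Let $\widehat K_n$ be the empirical loss and $R(w)=\|w-w_*\|^2$. The estimator is

$$\widehat\lambda_n=n\beta_n\frac{\int_W\widehat K_ne^{-n\beta_n\widehat K_n-\gamma_nR}\,\mathrm d\mu}{\int_We^{-n\beta_n\widehat K_n-\gamma_nR}\,\mathrm d\mu}.$$

It is defined in [2] with $\beta_n=1/\log n$, a temperature that (9) excludes. At that temperature, Watanabe [3] treats the unlocalized posterior, and Elliott et al. [4, Proposition E.4] treat a posterior restricted to a fixed neighborhood.

For the pair $(K_1,K_2)=(K,R)$, put $\lambda=\lambda_{w_*}$ and $\Lambda(\epsilon)=\Lambda_{w_*}(1,\epsilon)$. With $\sup\varnothing=0$, define

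$$\kappa_*=\sup_{z\in W:\ \lambda_z<\lambda}\frac{\lambda-\lambda_z}{\|z-w_*\|^2},\qquad \epsilon_*=\sup\{\epsilon\ge0:\Lambda\text{ is affine on }[0,\epsilon]\}.\tag{13}$$

**Theorem 1.4.** *In this setting $\kappa_*<\infty$ and $\epsilon_*\in\mathbb Q\cap(0,2]$. There is a finite set $E\subset(0,\infty)$ such that the following holds whenever*

$$\beta_n\to0,\qquad n\beta_n\to\infty,\qquad \frac{\gamma_n}{\log(n\beta_n)}\to\kappa\in(0,\infty],\qquad\frac{\log\gamma_n}{\log(n\beta_n)}\to\epsilon\in[0,\infty).$$

1. *If $\kappa>\kappa_*$, $\epsilon<\epsilon_*$ and $\epsilon\notin E$, then $n\beta_n\widehat K_n$ has Gamma limit $\lambda$, and*
$$\widehat\lambda_n=\lambda+O_{\mathbb P}\big(1/\log(n\beta_n)+\sqrt{\beta_n}\big).$$
2. *If $\kappa<\kappa_*$, then $\mathbb P(\widehat\lambda_n\le\lambda-c)\to1$ for some $c>0$.*
3. *If $\epsilon>0$ and $\epsilon\notin E$, then $(n\beta_n\widehat K_n,\gamma_nR)$ has Gamma limit $(\Lambda(\epsilon)-\epsilon\Lambda'(\epsilon),\Lambda'(\epsilon))$. The first shape differs from $\lambda$ on a nonempty open interval with left endpoint $\epsilon_*$.*

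When the auxiliary losses are deterministic, (A3) cannot be weakened by any power of $A_t$.

**Proposition 1.5.** *Assume* (A1) *and* (A2)*, and let $f_j=K_j$ for $j\ge2$. If*

$$\sup_{w\in V}\frac{n_{1,t}\beta_{1,t}^2\,\sigma_1^2(w)}{(L_t+Q_t(w))^2}\longrightarrow\infty,\tag{14}$$

*then $\liminf_t\mathbb P(\langle A_tK_{1,t}\rangle_t\le-L_t)\ge1/2$. Condition* (14) *holds if $\rho_t\ge A_t^\eta$ for some $\eta>0$.*

We do not decide the range between (8) and (14). When the elements of $\Sigma_*$ disagree on $I$, we obtain (11) but do not identify a limit law.

**Example 1.6.**

1. *Both thresholds depend on the model.* Take $W=\mathbb R$ with a Gaussian prior, $\nu=N(0,1)$, $P_w=N(w^k(w-r)^{2k},1)$ with $r\neq0$, and $w_*=0$. Then $\kappa_*=1/(4kr^2)$ and $\Lambda(\epsilon)=\max(1/k,\epsilon)/2$, so $\epsilon_*=1/k$. The estimator tends to $1/(4k)$ for $0<\kappa<\kappa_*$, to $\lambda=1/(2k)$ between the thresholds, and to $0$ for $\epsilon>1/k$.

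2. *Temperature.* Suppose the auxiliary losses are deterministic and $\sigma_1^2\le CK_1^\zeta$ on $V$, with $0\le\zeta\le1$. Dropping the index $1$, we have $\rho_t\le Cn\beta^2(n\beta)^{-\zeta}$. Watanabe's nonrenormalizable model [5, Section 5], restricted to $[-1,1]$, has $K\asymp w^4$ and $\sigma^2\asymp w^2$. For $\beta\le1$ and $n\beta\to\infty$, its Gamma limit holds if $n^{1/3}\beta\to0$ and fails if $n^{1/3}\beta/\log n\to\infty$.

3. *The term $1/\log A_t$ is needed.* For the deterministic loss $K=x^2y^2$ with the uniform prior on $[0,1]^2$, the partition function is $\int_0^1e^{-Au^2}\log(1/u)\,\mathrm du$. Hence $\langle AK\rangle=\frac12-(1+o(1))/\log A$.

4. *The hyperplanes in Corollary 1.3 are needed.* On $[-2,2]^2$ with the uniform prior, take the deterministic losses $K_1=x^2q$ and $K_2=y^2q$, where $q=(x-1)^2+(y-1)^2$. Then $\Lambda_Z(\omega)=(\omega_1+\omega_2)/2$ is linear. For weights $(A,cA)$, Laplace's method gives the two common zeros masses proportional to $1/(2\sqrt c)$ and $1/(1+c)$. So $AK_1$ tends to a mixture of $\Gamma_{1/2}$ and the exponential law of mean $1/(1+c)$.

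The tail estimate and the final use of moment-generating functions follow [1]. We replace the Mellin analysis of [1] by Lemma 3.2: the mean losses of a monomial Gibbs measure solve a linear program up to a bounded error. The feasible sets are real, chartwise analogues of the LCT-polytopes of Libgober and Mustață [7]. The log-analytic dependence of subanalytic volumes on parameters is due to Comte, Lion and Rolin [8]. For one loss, Bhattacharya, Pati and Plummer [9] give a different approach to monomial integrals without Mellin transforms.

## 2 Reduction to population integrals

From now on (A1) and (A2) hold, and $C$ denotes a constant independent of $t$. A *tilt* is a vector $c\in(0,\infty)^P$, extended by $c_j=1$ for $j\notin P$. The tilt $c/2$ is obtained by halving the coordinates in $P$. Put

$$\mathcal Z_{D,t}(c)=\int_De^{-c\cdot Y_t}\,\mathrm d\mu,\qquad\widehat{\mathcal Z}_{D,t}(c)=\int_De^{-c\cdot\widehat Y_t}\,\mathrm d\mu,$$

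and omit $D$ when $D=W$.

### 2.1 The contribution from outside $V$

**Lemma 2.1.** *There is $\eta_0>0$ such that, for $c$ in any compact set of tilts and all large $t$,*

$$\mathcal Z_{W\setminus V,t}(c)+\mathbb E\widehat{\mathcal Z}_{W\setminus V,t}(c)\le A_t^{-\Lambda_Z(\omega)-\eta_0}.\tag{15}$$

*Proof.* We may assume that $W$ is not compact. Let $\underline\tau_t=\min_{\theta_j>0}c_j\tau_{j,t}$. Since $c_j=1$ whenever $\kappa_j<\infty$, we have $\underline\tau_t/L_t\to\min_{\theta_j>0}\kappa_j$, uniformly in $c$. On $W\setminus V$,

$$c\cdot Y_t\ge\sum_jc_j\theta_jY_{j,t}\ge a_0\underline\tau_t.$$

For large $t$ we have $\ell c_j\beta_{j,t}\le s_0$. Hölder's inequality across samples, independence within each sample, and (6)–(7) give

$$\begin{aligned}\log\mathbb Ee^{-c\cdot\widehat Y_t}&\le\frac1\ell\sum_jn_{j,t}\log\mathbb E_\nu e^{-\ell c_j\beta_{j,t}f_j}\\&\le-\sum_jc_j\theta_jY_{j,t}+\ell\sum_jc_j^2C_jn_{j,t}\beta_{j,t}^2\le-(a_0-o(1))\underline\tau_t\end{aligned}$$

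on $W\setminus V$. Integrate against $\mu$ and use the last condition in (7). □

### 2.2 Sampling noise relative to its variance

Watanabe's standard form divides a loss by a monomial obtained from its mean, which requires relatively finite variance [5, Section 4]. We divide instead by a monomial obtained from its norm. The following lemma is proved in Section 3.1, using only resolution of singularities.

**Lemma 2.2.** *Let $\Psi:\Omega\to L^2(\nu)$ be analytic and not identically zero. There are finitely many maps $\pi_\alpha:[0,1]^d\to W$ whose images cover $V$, and $L^2(\nu)$-valued maps $\psi_\alpha$ analytic near $[0,1]^d$, such that*

$$\|\psi_\alpha(x)\|=1,\qquad\Psi(\pi_\alpha x)=\|\Psi(\pi_\alpha x)\|\,\psi_\alpha(x)\qquad(x\in[0,1]^d).$$

*In particular, $\{\Psi(w)/\|\Psi(w)\|:w\in V,\ \Psi(w)\ne0\}$ is relatively compact in $L^2(\nu)$.*

**Lemma 2.3.** *There are random variables $\xi_t\ge0$ with $\mathbb E\xi_t^2\le C\rho_t$ such that, almost surely,*

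$$\sum_j|\widehat Y_{j,t}-Y_{j,t}|\le\xi_tU_t\qquad\mu\text{-almost everywhere on }V.\tag{16}$$

*Proof.* Fix $j$ with $\sigma_j\not\equiv0$, and let $X_1,\dots,X_n$ be the $j$th sample. The map

$$\mathbb Gg=n^{-1/2}\sum_{i=1}^n\big(g(X_i)-\mathbb E_\nu g\big)$$

is a linear contraction from $L^2(\nu)$ to $L^2(\mathbb P)$. Apply Lemma 2.2 to $\Psi=\Phi_j-K_j$, whose norm is $\sigma_j$. For each $\alpha$, cover $[0,1]^d$ by finitely many cubes $\|x-x_0\|_\infty\le r$ on which

$$\psi_\alpha(x)=\sum_kg_k(x-x_0)^k,\qquad\sum_k\|g_k\|r^{|k|}<\infty.$$

Let $\Xi_{j,t}$ be the sum of $\sum_k|\mathbb Gg_k|r^{|k|}$ over all $\alpha$ and all these cubes. Minkowski's inequality gives $\mathbb E\Xi_{j,t}^2\le C$. For each fixed $w=\pi_\alpha x\in V$, almost surely,

$$|\widehat Y_{j,t}(w)-Y_{j,t}(w)|=\sqrt{n_{j,t}}\,\beta_{j,t}\,\sigma_j(w)\,|\mathbb G\psi_\alpha(x)|\le\sqrt{\rho_t}\,U_t(w)\,\Xi_{j,t}.$$

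If $\sigma_j\equiv0$, the same bound holds with $\Xi_{j,t}=0$. Take $\xi_t=\sqrt{\rho_t}\sum_j\Xi_{j,t}$. Joint measurability and Fubini's theorem give (16). □

By (15) and (16), for every fixed tilt and all large $t$ we have $0<\widehat{\mathcal Z}_t(c)<\infty$ almost surely. This does not use (A3).

**Proposition 2.4.** *Assume also* (A3)*, and put $r_t(c)=\sqrt{\rho_t}\,\mathcal Z_t(c/2)+A_t^{-\Lambda_Z(\omega)-\eta_0}$. For every fixed tilt $c$ and every $j\in P$,*

$$\begin{aligned}\int_W|e^{-c\cdot\widehat Y_t}-e^{-c\cdot Y_t}|\,\mathrm d\mu&=O_{\mathbb P}(r_t(c)),\\ \int_W|\widehat Y_{j,t}e^{-\widehat Q_t}-Y_{j,t}e^{-Q_t}|\,\mathrm d\mu&=O_{\mathbb P}(r_t(\mathbf 1)).\end{aligned}\tag{17}$$

*Proof.* On $V$, use (16) and $|e^x-1|\le|x|e^{|x|}$. Each integrand is at most $C\xi_tU_t^2e^{C\xi_tU_t}e^{-c\cdot Y_t}$, with $c=\mathbf 1$ in the second case. If $\xi_t$ is below a small constant depending on $c$, then

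$$U_t^2e^{C\xi_tU_t}\le C'\exp\Big(\frac12\sum_{i\in P}c_iY_{i,t}\Big).$$

This event has probability tending to one. On it, the integrals over $V$ are at most $C\xi_t\mathcal Z_t(c/2)$.

On $W\setminus V$, bound the two terms of each difference separately by Lemma 2.1 and Markov's inequality. For the second line, first use $|y|\le e^{y/2}+e^{-y/2}$ to absorb the extra factor into a tilt. □

## 3 Local geometry

Losses with $K_j\equiv0$ do not enter the population integrals. We leave them out of this section and of Theorem 4.1, and give every $s\in\Sigma$ the coordinate $s_j=0$ for them.

### 3.1 Monomial charts

**Theorem 3.1.** *Let $V\subseteq W$ be compact. Let $F_1,\dots,F_m$ be analytic on $\Omega$, nonnegative on $W$, and not identically zero. There are a smooth function $\chi:\Omega\to[0,1]$ equal to $1$ near $V$, and finitely many analytic maps $\pi_\alpha$ defined near $[0,1]^d$, with the following properties.*

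1. *$\pi_\alpha$ is injective on $(0,1)^d$, and $V\subseteq\bigcup_\alpha\pi_\alpha([0,1]^d)\subseteq W$.*
2. *$F_j\circ\pi_\alpha=u_{\alpha j}x^{a_{\alpha j}}$ near $[0,1]^d$, with $a_{\alpha j}\in\mathbb N_0^d$ and $u_{\alpha j}$ positive and analytic.*
3. *On $(0,1)^d$, $\pi_\alpha^*\mu=g_\alpha x^{b_\alpha-\mathbf 1}\mathrm dx$, where $b_\alpha$ has positive integer entries and $g_\alpha$ is smooth and positive on $[0,1]^d$.*
4. *There are smooth $\chi_\alpha:[0,1]^d\to[0,1]$ such that, for measurable $F\ge0$,*
$$\int_WF\chi\,\mathrm d\mu=\sum_\alpha\int_{(0,1)^d}(F\circ\pi_\alpha)\,\chi_\alpha g_\alpha x^{b_\alpha-\mathbf 1}\,\mathrm dx.\tag{18}$$

*Proof.* This is the usual consequence of Hironaka's theorem, which we use in the form of [6, Theorem 2.2 and Corollary 2.3]. Near any point, finitely many nonzero analytic functions admit a proper analytic map from a $d$-manifold with two properties. It is an isomorphism off the zero set of their product. In suitable coordinates centered at any point of the manifold, each function and the Jacobian is a monomial times a unit.

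Apply this near each point of $V$ to the $F_j$, to $\varphi_{\rm an}$, and to the nonzero local defining functions of $W$. Choose finitely many nonnegative smooth functions, compactly supported in these neighborhoods, whose sum $\chi$ is at most $1$ and equals $1$ near $V$. The preimage of each support is compact. Cover it by coordinate cubes $(-1,1)^d$ whose closures lie in monomial charts, and take a subordinate partition of unity.

The defining functions have constant sign on each open orthant of a cube. So each open orthant maps into $W$ or into its complement. Keep those of the first kind and reflect them onto $(0,1)^d$. Since $W$ is closed, this gives every assertion except that the images cover $V$. By (18), their compact union has full measure in a relative neighborhood of $V$. Since $W=\overline{W^\circ}$, the support of $\mu|_W$ is $W$, so the union contains $V$. □

*Proof of Lemma 2.2.* Apply Theorem 3.1 to the analytic function $\|\Psi\|^2$, so that $\|\Psi\circ\pi_\alpha\|^2=ux^a$ near the cube. If $a_k>0$, then $\Psi\circ\pi_\alpha$ vanishes on $\{x_k=0\}$, and its power series is divisible by $x_k$. The quotient is analytic with squared norm $ux^{a-2e_k}$; in particular $a_k\ge2$. Repeating this gives $\Psi\circ\pi_\alpha=x^{a/2}\widetilde\psi$, with $\widetilde\psi$ analytic and $\|\widetilde\psi\|^2=u$. Take $\psi_\alpha=\widetilde\psi/\sqrt u$. □

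Fix charts for $K_1,\dots,K_\ell$ and $V$. A *type* is a pair $(\alpha,T)$ with $T\subseteq\{1,\dots,d\}$. Define

$$\begin{aligned}N_{\alpha T}&=\{j:a_{\alpha jk}>0\text{ for some }k\in T\},\\ \Delta_{\alpha T}&=\Big\{s\in[0,\infty)^\ell:\ s_j=0\ (j\notin N_{\alpha T}),\ \ \sum_js_ja_{\alpha jk}\le b_{\alpha k}\ (k\in T)\Big\},\\ H_{\alpha T}(y)&=\max_{s\in\Delta_{\alpha T}}s\cdot y.\end{aligned}\tag{19}$$

Each $\Delta_{\alpha T}$ is a compact rational polytope. We take $\Sigma$ to be the set of all their vertices.

For $p\in[0,1]^d$, put $T(p)=\{k:p_k=0\}$. Then $N_{\alpha T(p)}$ indexes exactly the losses that vanish at $\pi_\alpha p$. We will also use

$$H_{\alpha T'}(\omega)\le H_{\alpha T}(\omega)\qquad\text{if }T\subseteq T'\text{ and }P\subseteq N_{\alpha T}.\tag{20}$$

Indeed, setting the coordinates outside $P$ to zero maps $\Delta_{\alpha T'}$ into $\Delta_{\alpha T}$ and preserves $s\cdot\omega$.

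### 3.2 Monomial integrals and linear programs

Fix a type and drop it from the notation. Restrict $a_j$ and $b$ to the coordinates in $T$. For $y\in\mathbb R^\ell$, put

$$G(y)=\int_{(0,1)^T}\exp\Big(-\sum_{j\in N}e^{y_j}x^{a_j}\Big)x^{b-\mathbf 1}\,\mathrm dx,\qquad m(y)=-\nabla\log G(y).$$

The vector $m(y)$ lists the means of the weighted monomials under the corresponding Gibbs measure.

**Lemma 3.2.** *There is $C$ such that, for all $y\in\mathbb R^\ell$,*

$$m(y)\in\Delta,\qquad m(y)\cdot y\ge H(y)-C,\qquad|\log G(y)+H(y)|\le C\log(2+\|y\|).\tag{21}$$

The proof contracts the domain toward a minimizer, a familiar device for log-concave measures. Compare the bound of Kalai and Vempala [10] on the mean of a linear objective under a Boltzmann law.

*Proof.* The case $N=\varnothing$ is trivial. Otherwise, substituting $x_k=e^{-v_k}$ gives

$$G(y)=\int_{[0,\infty)^T}e^{-\mathcal E(y,v)}\,\mathrm dv,\qquad \mathcal E(y,v)=b\cdot v+\sum_{j\in N}e^{y_j-a_j\cdot v}.$$

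The function $\mathcal E$ is jointly convex. By linear programming duality,

$$H(y)=\min\{b\cdot v:\ v\ge0,\ a_j\cdot v\ge y_j\ (j\in N)\}.$$

Fix $y,y'$, and let $v'$ attain this minimum for $y'$. Then $\mathcal E(y',v')\le H(y')+\ell$. Choose $s\in\Delta$ with $s\cdot y=H(y)$. For $v\ge0$, put $r_j=y_j-a_j\cdot v$. Since $b\cdot v\ge\sum_js_j\,a_j\cdot v$ and $\Delta$ is bounded,

$$\mathcal E(y,v)\ge H(y)+\sum_{j\in N}(e^{r_j}-s_jr_j)\ge H(y)-C.$$

For $0\le\vartheta<1$, convexity now gives

$$\mathcal E\big(y+\vartheta(y'-y),\,v+\vartheta(v'-v)\big)\le\mathcal E(y,v)+\vartheta\big(H(y')-H(y)+C\big).$$

The map $v\mapsto v+\vartheta(v'-v)$ sends the orthant into itself and has Jacobian $(1-\vartheta)^{|T|}$. Hence

$$G\big(y+\vartheta(y'-y)\big)\ge(1-\vartheta)^{|T|}e^{-\vartheta(H(y')-H(y)+C)}G(y).$$

Equality holds at $\vartheta=0$. Comparing logarithmic derivatives there, and enlarging $C$, we obtain

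$$m(y)\cdot(y'-y)\le H(y')-H(y)+C\qquad(y,y'\in\mathbb R^\ell).\tag{22}$$

Taking $y'=0$ proves the second assertion. Taking $y'=rv$ with $v\in\mathbb R^\ell$ and $r\to\infty$ gives $m(y)\cdot v\le H(v)$ for every $v$. Thus $m(y)\in\Delta$.

By these two assertions, for $r>0$,

$$\frac{\mathrm d}{\mathrm dr}\big(\log G(ry)+H(ry)\big)=H(y)-m(ry)\cdot y\in[0,C/r].$$

The function $\log G+H$ is bounded on the unit ball. For $\|y\|>1$, integrating from $r=1/\|y\|$ to $r=1$ proves the third assertion. □

### 3.3 Local exponents and concentration

**Proposition 3.3.** *Let $z\in W$ and $\omega\in[0,\infty)^\ell$. The limit in* (4) *exists and is constant for small $r$. It is infinite if $K_j(z)>0$ for some $j$ with $\omega_j>0$. Otherwise,*

$$\Lambda_z(\omega)\le\inf\{H_{\alpha T(p)}(\omega):\pi_\alpha p=z\},\quad\text{with equality if }z\in V.\tag{23}$$

*Moreover, $\Lambda_{z'}(\omega)\ge\Lambda_z(\omega)$ for all $z'\in W$ near $z$.*

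*Proof.* Put $N=\{j:K_j(z)=0\}$, and take any weights with $\log\tau_j/L\to\omega_j$ as $L\to\infty$. Suppose $\pi_\alpha p=z$ and $T=T(p)$. On a small box about $p$ in $[0,1]^d$, the units and the coordinates outside $T$ are bounded above and below by positive constants. Rescale the coordinates in $T$ to $(0,1)$. The integral of $\exp(-\sum_{j\in N}\tau_jK_j\circ\pi_\alpha)$ over the box, against $\pi_\alpha^*\mu$, then lies between $C^{-1}G_{\alpha T}(\log\tau+C\mathbf 1)$ and $CG_{\alpha T}(\log\tau-C\mathbf 1)$. By (21), it equals $e^{-L(H_{\alpha T}(\omega)+o(1))}$.

The preimage of any ball about $z$ contains such a box. Since $\pi_\alpha$ is injective, the box integral is a lower bound for the integral over the ball.

Now let $z\in V$. Finitely many boxes cover the compact fibers over $z$, and they cover the preimages of $B_r(z)$ when $r$ is small. So (18) gives the matching upper bound, and

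$$-\frac1L\log\int_{W\cap B_r(z)}e^{-\sum_{j\in N}\tau_jK_j}\,\mathrm d\mu\longrightarrow\min\{H_{\alpha T(p)}(\omega):\pi_\alpha p=z\}.\tag{24}$$

In (4), a loss with $j\notin N$ contributes a factor bounded above and below if $\omega_j=0$, and makes the limit infinite if $\omega_j>0$. This proves the assertions about (4) for $z\in V$. For other $z$, existence follows by using charts for $V\cup\{z\}$, and (23) follows from the lower bound. The last assertion holds because $B_r(z)$ contains a ball about each of its points. □

On a box about $p$, the function $K_1^{-s}$ is integrable exactly when $sa_{\alpha1k}<b_{\alpha k}$ for all $k\in T(p)$. If $K_1(\pi_\alpha p)=0$, this says $s<H_{\alpha T(p)}(e_1)$. So $\lambda_z$ is the local RLCT, and it is positive. Also, $\Lambda_Z$ is the minimum of finitely many functions $H_{\alpha T}$. It is therefore continuous and piecewise linear, and the infimum in (4) is attained.

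**Proposition 3.4.** *The set $\mathcal M$ is a nonempty compact subset of $V$, $\mathcal J_*\le\Lambda_Z(\omega)$, and $\Sigma_*\neq\varnothing$. Uniformly on compact sets of tilts,*

$$\mathcal Z_t(c)=A_t^{-\mathcal J_*+o(1)}.\tag{25}$$

*For every open $O\supseteq\mathcal M$, $\mathcal Z_{W\setminus O,t}(\mathbf 1)=o(\mathcal Z_t(\mathbf 1))$.*

*Proof.* By Proposition 3.3, $\mathcal J$ is lower semicontinuous, and its minimum over $Z$ is $\Lambda_Z(\omega)<\infty$. Outside $V$ we have $\mathcal J\ge a_0\min_{\theta_j>0}\kappa_j>\Lambda_Z(\omega)$. This proves the claims about $\mathcal M$ and $\mathcal J_*$, and (23) gives $\Sigma_*\ne\varnothing$.

Let $c_t$ be any sequence in a compact set of tilts. The weights $c_{j,t}\tau_{j,t}$ still satisfy (5). Fix $z\in V$. Apply (24) to the losses that vanish at $z$. For the others, use $K_j=K_j(z)(1+O(r))$ on $B_r(z)$. It follows that the upper and lower limits in $t$ of

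$$-L_t^{-1}\log\mathcal Z_{W\cap B_r(z),t}(c_t)$$

both tend to $\mathcal J(z)$ as $r\to0$. Taking $z\in\mathcal M$ gives the lower bound in (25). For compact $D\subseteq V$, a finite cover gives

$$\limsup_tL_t^{-1}\log\mathcal Z_{D,t}(c_t)\le-\inf_D\mathcal J.$$

Apply this to $D=V$ and to $D=V\setminus O$, where $\inf_D\mathcal J>\mathcal J_*$, and add (15). □

## 4 Posterior limits

**Theorem 4.1.** *Assume* (A1) *and* (A2)*. For each $B>1$ there is $C$ such that, for all large $t$ and all $c\in[1/B,B]^P$,*

$$-\max_{s\in\Sigma_*}s\cdot\log c-\varepsilon_t(c)\le\log\frac{\mathcal Z_t(c)}{\mathcal Z_t(\mathbf 1)}\le-\min_{s\in\Sigma_*}s\cdot\log c+\varepsilon_t(c),\tag{26}$$

*where $\varepsilon_t(c)=C(\|\log c\|/L_t+L_t^{-2})$.*

*Proof.* Write $L=L_t$ and $\delta=L^{-3}$. All estimates are uniform in $c$. We approximate $\mathcal Z_t$ by a mixture of the functions $G_{\alpha T}$ and then apply Lemma 3.2.

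*Step 1: freezing the units.* For $x\in(0,1)^d$, let $p(x)$ be obtained by replacing each coordinate smaller than $\delta$ by $0$. Define

$$\widetilde{\mathcal Z}_t(c)=\sum_\alpha\int_{(0,1)^d}\exp\Big(-\sum_jc_j\tau_{j,t}\,u_{\alpha j}(p(x))\,x^{a_{\alpha j}}\Big)(\chi_\alpha g_\alpha)(p(x))\,x^{b_\alpha-\mathbf 1}\,\mathrm dx.$$

The ratio $u_{\alpha j}(p(x))/u_{\alpha j}(x)$ lies between $r_-=e^{-C\delta}$ and $r_+=e^{C\delta}$. The amplitude $\chi_\alpha g_\alpha$ changes by at most $C\delta g_\alpha(x)$. By (18) and the injectivity of each chart,

$$(1-C\delta)\int_We^{-r_+c\cdot Y_t}\mathrm d\mu-\mathcal Z_{W\setminus V,t}(c)\le\widetilde{\mathcal Z}_t(c)\le(1+C\delta)\int_We^{-r_-c\cdot Y_t}\mathrm d\mu.$$

By Jensen's inequality, the left integral is at least $\mathcal Z_t(c)^{r_+}$ and the right one is at most $\mathcal Z_t(c)^{r_-}$. By (25), $|\log\mathcal Z_t(c)|=O(L)$. By (15) and $\mathcal J_*\le\Lambda_Z(\omega)$, the tail is smaller than $\mathcal Z_t(c)$ by a power of $A_t$. Therefore

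$$\widetilde{\mathcal Z}_t(c)=\mathcal Z_t(c)\big(1+O(L^{-2})\big).\tag{27}$$

Split each cube according to $T=\{k:x_k<\delta\}$, and integrate out the coordinates in $T$ after rescaling them by $\delta$. The type $(\alpha,T)$ contributes

$$\int\exp\Big(-\sum_{j\notin N_{\alpha T}}c_j\tau_{j,t}K_j(\pi_\alpha p)\Big)\,G_{\alpha T}\big(y_t(p)+\log c\big)\,\mathrm d\mathfrak m_t(p).\tag{28}$$

Here $p_k=0$ for $k\in T$ and $p_k\in[\delta,1)$ otherwise. The measure

$$\mathrm d\mathfrak m_t(p)=\delta^{\sum_{k\in T}b_{\alpha k}}(\chi_\alpha g_\alpha)(p)\prod_{k\notin T}p_k^{b_{\alpha k}-1}\mathrm dp_k$$

has bounded mass and does not depend on $c$. Uniformly in $p$,

$$y_{j,t}(p)=\log\Big(\tau_{j,t}u_{\alpha j}(p)\prod_{k\in T}\delta^{a_{\alpha jk}}\prod_{k\notin T}p_k^{a_{\alpha jk}}\Big)=L\omega_j+o(L).\tag{29}$$

*Step 2: discarding types.* Suppose some $j\in P$ lies outside $N_{\alpha T}$. Then $\tau_{j,t}K_j(\pi_\alpha p)\ge C^{-1}\tau_{j,t}\delta^{C}=A_t^{\omega_j+o(1)}$, so (28) is smaller than every power of $A_t$.

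Now suppose $P\subseteq N_{\alpha T}$. On the closed face $F_T=\{q\in[0,1]^d:q_k=0\text{ for }k\in T\}$, put

$$\mathcal J_{\alpha T}=H_{\alpha T}(\omega)+\min_{q\in F_T}\sum_j\kappa_jK_j(\pi_\alpha q).$$

The minimum, possibly infinite, is attained by lower semicontinuity. Passing to convergent subsequences of minimizers shows that

$$\liminf_t\ \min_{q\in F_T}\frac1L\sum_j\tau_{j,t}K_j(\pi_\alpha q)\ge\min_{q\in F_T}\sum_j\kappa_jK_j(\pi_\alpha q).$$

The losses in $N_{\alpha T}$ vanish on $F_T$, and $c_j=1$ for the others. By (21) and (29), the upper limit of $L^{-1}$ times the logarithm of (28) is therefore at most $-\mathcal J_{\alpha T}$. If $\mathcal J_{\alpha T}>\mathcal J_*$, this contribution is smaller than $\mathcal Z_t(c)$ by a power of $A_t$.

Call a type *retained* if $P\subseteq N_{\alpha T}$ and $\mathcal J_{\alpha T}\le\mathcal J_*$. Let $\mathcal Z_t^*(c)$ be the sum of (28) over the retained types. We have shown that

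$$\mathcal Z_t^*(c)=\mathcal Z_t(c)\big(1+O(L^{-2})\big).\tag{30}$$

For a retained type, choose a minimizing $q$ and put $z=\pi_\alpha q$. By (23) and (20),

$$\Lambda_z(\omega)\le H_{\alpha T(q)}(\omega)\le H_{\alpha T}(\omega).$$

Hence $\mathcal J_*\le\mathcal J(z)\le\mathcal J_{\alpha T}\le\mathcal J_*$. So $z\in\mathcal M$ and $H_{\alpha T}(\omega)=\Lambda_z(\omega)$. Every vertex of $\Delta_{\alpha T}$ that maximizes $s\cdot\omega$ therefore belongs to $\Sigma_*$.

*Step 3: the gradient.* Fix a retained type, and put $y=y_t(p)+\log c$. By Lemma 3.2, $m_{\alpha T}(y)$ is a convex combination $\sum_s\vartheta_ss$ of the vertices of $\Delta_{\alpha T}$, and

$$\sum_s\vartheta_s\big(H_{\alpha T}(y)-s\cdot y\big)\le C.$$

Each summand is nonnegative. If $s$ does not maximize $s\cdot\omega$, then (29) gives $H_{\alpha T}(y)-s\cdot y\ge L/C$. Such vertices thus have total weight $O(1/L)$, and

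$$\operatorname{dist}\big(m_{\alpha T}(y),\operatorname{conv}\Sigma_*\big)\le C/L.\tag{31}$$

For retained types, $c$ enters (28) only through $G_{\alpha T}$. Since $m_{\alpha T}$ is bounded, we may differentiate under the integral. The gradient of $-\log\mathcal Z_t^*$ with respect to $(\log c_j)_{j\in P}$ is then an average of the $P$-coordinates of the vectors in (31). So it lies within $C/L$ of the projection of $\operatorname{conv}\Sigma_*$ to $\mathbb R^P$. Integrating along the segment from $0$ to $\log c$ and using (30) proves (26). □

*Proof of Theorem 1.1.* The claims about $\mathcal M$ and $\Sigma_*$ are in Proposition 3.4, and the posterior is well defined by Section 2.2. Theorem 4.1 gives $\mathcal Z_t(c/2)=O(\mathcal Z_t(c))$. Together with (25), this yields

$$r_t(c)/\mathcal Z_t(c)=O\big(\sqrt{\rho_t}+A_t^{-\eta_0/2}\big).\tag{32}$$

Let $\Pi_t\propto e^{-Q_t}\mu$ be the population posterior. By (17) and (32), $\widehat{\mathcal Z}_t(c)/\mathcal Z_t(c)\to1$ and $\|\widehat\Pi_t-\Pi_t\|_{\rm TV}\to0$ in probability. Part 1 now follows from Proposition 3.4.

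For part 2, let $\bar m_t=(\int Y_{j,t}\,\mathrm d\Pi_t)_{j\in P}$. Given a unit vector $v\in\mathbb R^P$, take $c=\mathbf 1+v/L_t$. Jensen's inequality and (26) give

$$-\frac{v\cdot\bar m_t}{L_t}\le\log\frac{\mathcal Z_t(c)}{\mathcal Z_t(\mathbf 1)}\le-\frac1{L_t}\min_{s\in\Sigma_*}\sum_{j\in P}v_js_j+\frac C{L_t^2},$$

uniformly in $v$. By separation, $\bar m_t$ is within $C/L_t$ of the convex hull in (11). In particular it is bounded. By (17) and (32), the empirical means differ from $\bar m_t$ by $O_{\mathbb P}(\sqrt{\rho_t}+A_t^{-\eta_0/2})$. This proves (11).

For part 3, take $v\in(-\infty,1)^I$, extended by zero. At $c=\mathbf 1-v$ the minimum and maximum in (26) agree, so

$$M_t(v):=\Big\langle\exp\sum_{j\in I}v_j\widehat Y_{j,t}\Big\rangle_t=\frac{\widehat{\mathcal Z}_t(\mathbf 1-v)}{\widehat{\mathcal Z}_t(\mathbf 1)}\xrightarrow{\ \mathbb P\ }\prod_{j\in I}(1-v_j)^{-s_j}.$$

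Every subsequence has a further subsequence along which this holds almost surely at all rational $v$, and then at all $v$ by convexity. Along it, the continuity theorem for moment-generating functions gives weak convergence to $\bigotimes_{j\in I}\Gamma_{s_j}$. For $0<\eta'<1$,

$$\Big\langle\exp\Big(\eta'\sum_{j\in I}|\widehat Y_{j,t}|\Big)\Big\rangle_t\le\sum_{v\in\{\pm\eta'\}^I}M_t(v).$$

The right side is almost surely finite for large $t$, and converges along the chosen subsequence. Taking $\eta'>\eta$ shows that each admissible $h$ is uniformly integrable there, so its posterior means converge. Since the initial subsequence was arbitrary, part 3 follows. □

*Proof of Corollary 1.2.* Put $B=\max_{s\in\Sigma}\|s\|_1$. Choose $\epsilon_0$ so that $B\epsilon_0$ is smaller than $1$ and than every nonzero $|s_1-\lambda_Z|$ with $s\in\Sigma$. By (23),

$$\mathcal J_*\le\Lambda_Z(\omega)\le\lambda_Z+B\epsilon_0.$$

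By Proposition 3.3, $\lambda_z\ge\lambda_Z$ on an open neighborhood $O$ of $Z$. On the compact set $\{z\in V\setminus O:K_1(z)=0\}$, the sum $\sum_{j\ge2}K_j$ is at least some $c_0>0$. Taking $\kappa_0=(\lambda_Z+1)/c_0$ forces $\mathcal M\subseteq O$.

Let $s\in\Sigma_*$, with $s\cdot\omega=\Lambda_z(\omega)$ and $z\in\mathcal M$. Since $\Lambda_z$ is nondecreasing in each coordinate,

$$\lambda_Z\le\lambda_z\le s\cdot\omega\le\mathcal J_*\le\lambda_Z+B\epsilon_0.$$

Also $0\le s\cdot\omega-s_1\le B\epsilon_0$. Hence $|s_1-\lambda_Z|\le B\epsilon_0$, which forces $s_1=\lambda_Z$. Apply Theorem 1.1 with $I=\{1\}$. □

*Proof of Corollary 1.3.* Every $\kappa_j$ is infinite, so $\mathcal M\subseteq Z$ and $\Sigma_*=\{s\in\Sigma:s\cdot\omega=\Lambda_Z(\omega)\}$. The first claim follows from (11). Off the hyperplanes, the numbers $s\cdot\omega$ with $s\in\Sigma$ are distinct, so $\Sigma_*$ is a single point $s$. The function $\Lambda_Z$ is continuous, and at each $\omega'$ it equals $s'\cdot\omega'$ for some $s'\in\Sigma$. It therefore equals $s\cdot\omega'$ near $\omega$. Thus $s=\nabla\Lambda_Z(\omega)$, and part 3 of Theorem 1.1 applies. □

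*Proof of Theorem 1.4.* Here $Z=\{w_*\}$ and $\omega=(1,\epsilon)$. Regard $R$ as a deterministic loss, with a sample size so large that its inverse temperature tends to zero.

We first check (A2). By (12) and Jensen's inequality, $\mathbb Ee^{-sf}\le1$ for $0\le s\le1$. So (6) holds with $\theta=(0,1)$ and $C_1=C_2=0$. Every sublevel set of $R$ in $W$ is compact. Condition (7) holds with $a_0=1$ if $\kappa=\infty$. If $\kappa<\infty$, then $\epsilon=0$, and it holds with any $a_0>\lambda/\kappa$.

For (A3), apply Lemma 2.2 to $\Phi(w)=f(\cdot,w)$. A relatively compact subset of $L^2$ is uniformly square integrable. So there is $M$ such that $\mathbb E[\psi^2\mathbf 1_{|\psi|\le M}]\ge1/2$ for every $\psi=\Phi(w)/\|\Phi(w)\|$ with $w\in V$ and $\Phi(w)\ne0$. The function $e^{-x}-1+x$ is nonnegative, and is at least $c_0x^2$ for $|x|\le M\sup_V\|\Phi\|$, with $c_0>0$. By (12),

$$K(w)\ge\mathbb E\big[e^{-f}-1+f\big]\ge\frac{c_0}2\|\Phi(w)\|^2\ge\frac{c_0}2\sigma_1^2(w)\qquad(w\in V).$$

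Therefore $\rho_n\le C\sup_Vn\beta_n^2K/(1+n\beta_nK)^2\le C\beta_n$.

We next examine the thresholds. Since $\lambda_z\ge\lambda$ near $w_*$, we have $\kappa_*<\infty$. The function $\Lambda$ is continuous and has finitely many affine pieces, each with rational coefficients, and $\Lambda(0)=\lambda>0$. Near $w_*$ we have $K\le CR^{1/2}$. For $\epsilon\ge2$ this gives $e^LK\le C(1+e^{\epsilon L}R)$, so by (4) and (24), $\Lambda(\epsilon)=\epsilon\Lambda_{w_*}(0,1)$. This line passes through the origin, so it is not the first affine piece. Hence $\epsilon_*\in\mathbb Q\cap(0,2]$.

If $\epsilon=0$, then $\mathcal J(z)=\lambda_z+\kappa R(z)$. For $\kappa>\kappa_*$, definition (13) shows that $w_*$ is its only minimizer. So $s_1=\lambda$ on $\Sigma_*$, and Theorem 1.1 gives part 1 in this case. For $\kappa<\kappa_*$ we have $\mathcal J_*<\lambda$, and $s_1\le\mathcal J_*$ on $\Sigma_*$. Then (11) gives part 2.

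If $\epsilon>0$, use the set $\Sigma$ belonging to $a_0=1$, or to $V=W$ when $W$ is compact. Let $E$ consist of the $\epsilon>0$ for which $s_1+\epsilon s_2=s_1'+\epsilon s_2'$ for some distinct $s,s'\in\Sigma$. This set is finite. For $\epsilon\notin E$, the proof of Corollary 1.3 shows that $\Sigma_*$ is the single point $(\Lambda(\epsilon)-\epsilon\Lambda'(\epsilon),\Lambda'(\epsilon))$. Its first coordinate is the intercept of the affine piece containing $\epsilon$. On the first piece the intercept is $\lambda$, which completes part 1. The second piece meets the first at $\epsilon_*>0$ with a different slope, so its intercept is different. This proves part 3. □

*Proof of Proposition 1.5.* Write $n=n_{1,t}$, $\beta=\beta_{1,t}$ and $\Psi=\Phi_1-K_1$. Let $w_t\in V$ attain the supremum in (14). Put

$$\delta_t=A_t^{-1-\max_j\omega_j},\qquad D_t=W\cap B_{\delta_t}(w_t),\qquad\mu_t=\mu(\,\cdot\mid D_t).$$

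The charts are Lipschitz and cover $V$. So the preimage of $D_t$ in some chart contains a cube of side $\delta_t/C$, and $\mu(D_t)\ge A_t^{-C}$. Nonnegativity of the auxiliary losses, nonnegativity of relative entropy, and Jensen's inequality give

$$\langle\widehat Y_{1,t}\rangle_t\le\langle\widehat Q_t\rangle_t=-\log\widehat{\mathcal Z}_t(\mathbf 1)-\mathrm{KL}(\widehat\Pi_t\|\mu)\le\int\widehat Q_t\,\mathrm d\mu_t+CL_t.$$

On $D_t$ we have $Q_t=Q_t(w_t)+o(1)$ and $\sqrt n\beta\,\|\Psi-\Psi(w_t)\|\le CA_t\delta_t\to0$. With $\mathbb G$ as in Lemma 2.3, it follows that

$$\langle\widehat Y_{1,t}\rangle_t\le Q_t(w_t)+CL_t+\sqrt n\,\beta\,\sigma_1(w_t)\,\mathbb G\psi_t+o_{\mathbb P}(1),\qquad\psi_t=\frac{\Psi(w_t)}{\sigma_1(w_t)}.\tag{33}$$

By Lemma 2.2, the centered unit vectors $\psi_t$ lie in a compact subset of $L^2(\nu)$. Along any subsequence on which they converge, the contraction property of $\mathbb G$ and the central limit theorem give $\mathbb G\psi_t\Rightarrow N(0,1)$. So this holds along the full sequence.

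By (14), the coefficient of $\mathbb G\psi_t$ in (33) is of larger order than $L_t+Q_t(w_t)$. For each $\eta>0$, the right side of (33) is therefore at most $-L_t$ on $\{\mathbb G\psi_t\le-\eta\}$, outside an event of vanishing probability. Letting $\eta\to0$ gives the lower bound $1/2$.

Finally, the weights outside $P$ are $A_t^{o(1)}$, so $L_t+Q_t\le A_t^{o(1)}U_t$ on $V$. Thus $\rho_t\ge A_t^\eta$ implies (14). □

## References

[1] Brennan Dury. *A localization framework for singular learning theory*. Manuscript.

[2] Edmund Lau, Zach Furman, George Wang, Daniel Murfet, and Susan Wei. *The Local Learning Coefficient: A Singularity-Aware Complexity Measure*. Proceedings of Machine Learning Research **258** (2025), 244–252. arXiv:2308.12108.

[3] Sumio Watanabe. *A Widely Applicable Bayesian Information Criterion*. Journal of Machine Learning Research **14** (2013), 867–897.

[4] Chris Elliott, Einar Urdshals, David Quarel, Matthew Farrugia-Roberts, and Daniel Murfet. *Stagewise Reinforcement Learning and the Geometry of the Regret Landscape*. arXiv:2601.07524.

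[5] Sumio Watanabe. *Asymptotic learning curve and renormalizable condition in statistical learning theory*. arXiv:1001.2957.

[6] Shaowei Lin. *Ideal-Theoretic Strategies for Asymptotic Approximation of Marginal Likelihood Integrals*. Journal of Algebraic Statistics **8** (2017). arXiv:1003.5338.

[7] Anatoly Libgober and Mircea Mustață. *Sequences of LCT-polytopes*. Mathematical Research Letters **18** (2011). arXiv:1002.4163.

[8] Georges Comte, Jean-Marie Lion, and Jean-Philippe Rolin. *Nature log-analytique du volume des sous-analytiques*. Illinois Journal of Mathematics **44** (2000), 884–888.

[9] Anirban Bhattacharya, Debdeep Pati, and Sean Plummer. *Evidence bounds in singular models: probabilistic and variational perspectives*. arXiv:2008.04537.

[10] Adam Tauman Kalai and Santosh Vempala. *Simulated Annealing for Convex Optimization*. Mathematics of Operations Research **31** (2006), 253–266.
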